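\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Minimax Mass Reconstruction for Critical Gravitational Lenses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The shapes of distant galaxies are noisy samples of a spin 2 function, which is measured in order to recover the mass that produces it. For a massive lens this inverse problem is nonlinear, and the classical inversion formula is singular on the critical curves. In this paper we determine its exact local minimax rates in $L^p$, $1\le p<\infty$, for every lens of H\"older smoothness $r>2$ with regular critical curves. In the absence of Einstein rings a single law holds at all points: the variance of the best reconstruction at resolution $a$ is of the order of $1/(na^2)$ times the magnification at that resolution. The pointwise rate is then $n^{-r/(2r+d)}$, with $d=2$ at regular points, $d=5/2$ at folds and $d=8/3$ at cusps. An Einstein ring gives $d=3$ in the region it encloses. For a generic lens with cusps the $L^p$ risk has three zones, separated by $p=2+2/r$ and $p=6+7/r$. Our estimator needs no knowledge of the critical curves or of the parity of the images, and it adapts to $r$ at a logarithmic cost.
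\end{abstract}

\section{Introduction}

Gravitational lensing has become a standard tool for the study of dark matter, and a source of new problems in nonparametric statistics. The mass along the line of sight distorts the images of distant galaxies. Their mean ellipticity is a spin 2 function $F$ on the sky, and each galaxy provides one noisy value of it; see \cite{BS} for a review. Durastanti, Geller and Marinucci \cite{DGM} cast the estimation of $F$ as a regression on a spin fiber bundle,
\begin{equation}\label{eq:reg}
Y_i=F(X_i)+\varepsilon_i ,\qquad i=1,\dots,n,
\end{equation}
with uniform design. They proved that needlet thresholding achieves, up to logarithms, the classical rates over Besov balls, in particular $n^{-r/(2r+2)}$ under H\"older smoothness $r$.

The quantity of physical interest, however, is the surface mass density $\kappa$. For a very weak lens $F$ is nearly a linear transform of $\kappa$, which is inverted by an operator of order zero (see \cite{KS}, and \cite{Wal} for the sphere). In the core of a galaxy cluster this approximation fails, and the Jacobian $J$ of the lens map may vanish along \emph{critical curves}. The nonlinear problem was formulated by Schneider and Seitz \cite{SS1} and by Kaiser \cite{K}. These authors found that $1-\kappa$ can only be determined up to a factor, and that the relation between $F$ and $\kappa$ depends on the sign of $J$, which is not observed. Kaiser also expressed $\nabla\log(1-\kappa)$ through the first derivatives of $F$. His formula has the denominator $1-|F|^2$, which vanishes exactly on the critical curves. These curves were identified as the source of the numerical difficulties in \cite{SS2}. The noise of particular reconstructions has been analyzed for noncritical lenses \cite{LB,vW}, and recent nonlinear algorithms still work with masked data \cite{SC}. We know of no minimax theory for the nonlinear problem. In particular, it seems to be unknown whether the singularity is a defect of the formula or a true loss of information.

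We show here that information is lost, and we compute how much. We introduce a magnification $\mu(x,a)$ at resolution $a$, which tends to the usual magnification $1/|J(x)|$ as $a\to0$. For a lens without Einstein rings, we prove that the local minimax rate for $\kappa(x)$ is
\begin{equation}\label{eq:law}
\rho_n(x)=a^r,\qquad\text{where } a \text{ solves}\quad a^{2r}=\frac{\mu(x,a)}{n a^2},
\end{equation}
and that the local minimax rate in $L^p$ is $\|\rho_n\|_p$. Upper and lower bounds agree up to constants. The exponents which follow from (\ref{eq:law}) are dictated by the singularities of the lens map, and have no counterpart in the regression problem of \cite{DGM}. For lenses with an Einstein ring, such as the circular models of the textbooks, the rate is $n^{-r/(2r+3)}$ in every $L^p$.

The main step is a sharp subelliptic inequality, Proposition \ref{prop:lin}. Its starting point is a weak form of Kaiser's identity, and its proof uses a chain of anisotropic boxes, as in the Poincar\'e inequality for vector fields \cite{Je}. The length which defines $\mu$ is a critical radius of the kind used for Schr\"odinger operators \cite{Sh}. On the statistical side we use the duality between linear estimation and optimal recovery \cite{Do}, medians of means \cite{NY} and Lepski's method \cite{Le}, and we measure optimality lens by lens, in the spirit of \cite{CL}. Rates driven by a degeneracy are known in other models; see \cite{Ga} for a vanishing design density, and \cite{LCH} for linear functionals in the Darcy problem, where a critical point produces an effective dimension.

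Section 2 collects the background on lenses, and Section 3 introduces the magnification at finite resolution. Section 4 presents the model, the estimator and the main results, which are proved in Section 5.

\section{Lenses and spin functions}

\subsection{Background and definitions}

A critical lens covers a few arcminutes, so we work as usual on the tangent plane to the celestial sphere. A spin 2 function is then a complex function which is multiplied by $e^{2i\vartheta}$ under a rotation by $\vartheta$. The observed field is $\Omega=[0,1]^2$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. For a real function $v$, with Hessian matrix $A_v$, put
\[
m_v=\tfrac12(v_{11}+v_{22}),\qquad \gamma_v=-\tfrac12(v_{11}-v_{22})-iv_{12}.
\]
A \emph{lens} is a function $u=|x|^2/2-\psi$, where $\psi$ is the lensing potential, and the lens map is $\nabla u$. We drop the subscript $u$ when possible. The mass density (or convergence) is $\kappa=1-m$, the shear is $\gamma$, and
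\[
J=\det A=m^2-|\gamma|^2,\qquad \Gamma=\{J=0\}.
\]
Where $A\ne0$, the mean ellipticity of the images is (see \cite{SS3,BS})
\begin{equation}\label{eq:F}
F=\gamma/m\quad\text{if }J\ge0,\qquad F=m/\overline\gamma\quad\text{if }J<0 .
\end{equation}
Thus $F=\Pi(\gamma/m)=\Pi(m/\overline\gamma)$, where $\Pi(z)=z$ for $|z|\le1$ and $\Pi(z)=1/\overline z$ otherwise. The map $\Pi$ is Lipschitz on the plane, and also on the Riemann sphere with its chordal distance. Note that $F$ is not differentiable across $\Gamma$, however smooth $u$ may be. Note also that $u$ and $\lambda u$ give the same $F$. This is the mass-sheet degeneracy, which we shall remove by fixing the mean of $\kappa$.

The following bilinear expression will replace the nonlinear map $u\mapsto F$:
\[
P_uv=m_u\gamma_v-\gamma_um_v .
\]
It is antisymmetric, so $P_u(u'-u)=P_uu'$. The chordal distance between $\gamma/m$ and $\gamma'/m'$ is a constant multiple of $|P_uu'|/(|A||A'|)$, where $|A|$ is the Frobenius norm. Hence
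\begin{equation}\label{eq:chord}
|F_{u'}-F_u|\le C\,\frac{|P_u(u'-u)|}{|A||A'|}.
\end{equation}

\subsection{Classes of lenses}

Fix $r>2$ and $G\ge1$. The norm of $C^r$ is the maximum of the sup norms of the derivatives of order at most $\lceil r\rceil-1$ and of the H\"older seminorm, of exponent $r+1-\lceil r\rceil$ and over distances at most one, of the last derivative. Derivatives are measured in operator norm, so that this norm increases with $r$. We denote by $\cL(r,G)$ the class of lenses such that
\begin{itemize}
\item[(L1)] $\|A\|_{C^r(\mathbb R^2)}\le G$;
\item[(L2)] $|J|+|\nabla J|\ge1/G$ everywhere;
\item[(L3)] $A\ge G^{-1}I$ outside $(0,1)^2$;
\item[(L4)] $\int_\Omega\kappa=0$.
\end{itemize}
Condition (L2) says that the critical curves are regular, and it bounds $|A|$ from below. Condition (L3) says that the strong part of the lens lies inside the field. The set $\Gamma$ is then a finite union, possibly empty, of disjoint closed curves in $(0,1)^2$.

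Let $\lambda_1,\lambda_2$ be the eigenvalues of $A$, with $|\lambda_1|\ge|\lambda_2|$, so that $|F|=(|\lambda_1|-|\lambda_2|)/(|\lambda_1|+|\lambda_2|)$. Where $F\neq0$, let $\tau$ be a unit eigenvector for $\lambda_2$. This is the direction in which images are stretched, and on $\Gamma$ it spans the kernel of $A$. A point of $\Gamma$ is a \emph{fold} if $\partial_\tau J\ne0$, and a \emph{cusp} if $\partial_\tau J=0\ne\partial_\tau^2J$. A generic lens has no other singularities \cite{PLW}. If a component of $\Gamma$ contains no fold, then $\tau$ is tangent to it and $\nabla u$ maps it to a single point: the component is an \emph{Einstein ring}. We denote by $\cL^\circ(r,G)$ the subclass where, in addition,
\begin{itemize}
\item[(L5)] each component of $\Gamma$ contains a point with $|\partial_\tau J|\ge1/G$.
\end{itemize}
Thus a lens in $\cL(r,G)$ either has an Einstein ring or belongs to $\cL^\circ(r,G')$ for some $G'$.

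For $0<c<1/(2G)$, the gradient flow of $J$ identifies $\{|J|\le c\}$ with $\Gamma\times[-c,c]$, a disjoint union of annuli. If $u'\in\cL(r,2G)$ and $\|A'-A\|_\infty$ is small, then $A'-A$ is small in $C^1(\Omega)$ by interpolation. So $J'$ is monotone along the flow lines, and $\Gamma'$ consists of one curve in each annulus, close to the corresponding curve of $\Gamma$. Therefore
\begin{equation}\label{eq:open}
u\in\cL^\circ(r,G),\quad u'\in\cL(r,2G),\quad\|A'-A\|_\infty\text{ small}\quad\Longrightarrow\quad u'\in\cL^\circ(r,2G).
\end{equation}
Unless otherwise stated, the constants in $\lesssim$ and $\asymp$, and the meaning of ``small'' and ``large'', depend only on $r$, $G$, the exponent $p$ of the loss and, in lower bounds, the law of the noise. They are uniform for $r$ in compact subsets of $(2,\infty)$.

\section{Magnification at Finite Resolution}

\subsection{Definition}

Let $c_x(t)$ be the unit speed integral curve of $\tau$ with $c_x(0)=x$, stopped in each direction when it first meets $\{|F|\le1/2\}$. It is constant if $|F(x)|\le1/2$. Define
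\[
D_x(L)=\Big(\frac L2\int_{-L}^{L}J(c_x(t))^2\,dt\Big)^{1/2},\qquad
\ell(x,a)=\max\{L\in[0,1]:D_x(L)\le a\},
\]
and
\[
\mu(x,a)=\ell(x,a)/a .
\]
One may think of $\ell(x,a)$ as the length of the arc into which the lens stretches a source of size $a$. Since $D_x(L)/L\to|J(x)|$ as $L\to0$, we have $\mu(x,a)\to1/|J(x)|$ as $a\to0$.

\subsection{Some Properties}

Since $D_x(L)\lesssim L$ and $D_x(L)^2/L$ is nondecreasing, for $0<a\le1$ and $\lambda\ge1$ we have
\begin{equation}\label{eq:doub}
a\lesssim\ell(x,a)\le1,\qquad \ell(x,a)\le\ell(x,\lambda a)\le\lambda^2\ell(x,a).
\end{equation}
For every real $n\ge1$ there is hence a unique $a_n(x)$ such that
\begin{equation}\label{eq:an}
n\,a_n(x)^{2r+3}=\ell(x,a_n(x)),\qquad\text{and we put}\quad\rho_n(x)=a_n(x)^r .
\end{equation}
This is (\ref{eq:law}). By (\ref{eq:doub}), $n^{-1/(2r+2)}\lesssim a_n(x)\le n^{-1/(2r+3)}$, and any $a$ with $na^{2r+3}\asymp\ell(x,a)$ satisfies $a\asymp a_n(x)$.

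We shall use coordinates which straighten $\tau$. There are small constants $c_0,\ell_0$ with the following property. If $|J(x)|\le2c_0$ and $e$ is a unit vector orthogonal to $\tau(x)$, the \emph{flow box}
\[
\Xi(s,t)=c_{x+se}(t),\qquad |s|,|t|<4\ell_0,
\]
with the curves coherently oriented, is a diffeomorphism onto a subset of $(0,1)^2\cap\{|F|>1/2\}$. The maps $\Xi$ and $\Xi^{-1}$ are bounded in $C^r$, because $\tau$ is. We write $j=J\circ\Xi$. Decreasing $\ell_0$ and using (L2), we may assume that
\begin{equation}\label{eq:box}
\ell_0\sup|\partial_sj|\le\tfrac12,\qquad\text{and one of }|j|,\ |\partial_tj|,\ |\partial_sj|\text{ is }\gtrsim1\text{ on the whole box.}
\end{equation}
We may also assume that $\partial_tj$ oscillates by at most $1/(2G)$ on the box.

\begin{lemma}\label{lem:ell}
Let $u,u'\in\cL(r,G)$, $x,x'\in\Omega$ and $0<a\le1$.

(i) If $|J(x)|\ge c_0/2$, then $\ell(x,a)\asymp a$.

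(ii) If $\|A-A'\|_\infty+|x-x'|\le ca$ with $c$ small, then $\ell_{u'}(x',a)\asymp\ell_u(x,a)$.

(iii) If $x'=c_x(t)$, $|F(x')|>1/2$ and $|t|\le\ell(x,a)/2$, then $\ell(x',a)\asymp\ell(x,a)$.
\end{lemma}

\noindent\textbf{Proof} In case (i), $D_x(L)\gtrsim L$ for $L\le1$. For (ii), by (i) we may suppose that $|J(x)|\le c_0$. By Gronwall's inequality the two curves stay within $O(ca)$ of each other for $|t|\le\ell_0$. So $|D_x(L)-D'_{x'}(L)|\le a/2$ for $L\le\ell_0$, and $\ell_{u'}(x',a)\ge\min\{\ell_u(x,a/2),\ell_0\}\gtrsim\ell_u(x,a)$. The reverse bound is symmetric. For (iii), put $L=\ell(x,a)$. Comparing the intervals of integration gives $D_{x'}(L/2)\le D_x(L)\le a$ and, if $2L\le1$, $D_{x'}(2L)>D_x(L)=a$. \hfill$\square$

\section{Nonparametric Mass Reconstruction}

\subsection{The Regression Model}

We observe independent, identically distributed pairs $(X_i,Y_i)$ as in (\ref{eq:reg}), with $X_i$ uniform on $\Omega$ and $F=F_u$ given by (\ref{eq:F}). For the upper bounds we assume only that
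\begin{equation}\label{eq:mom}
\mathbb E[Y_i\mid X_i]=F(X_i),\qquad \mathbb E[|Y_i|^2\mid X_i]\le G^2 .
\end{equation}
For the lower bounds we take the usual model for a measured ellipticity,
\begin{equation}\label{eq:phys}
Y_i=\frac{F(X_i)+\epsilon_i}{1+\overline{F(X_i)}\,\epsilon_i}+\sigma\xi_i .
\end{equation}
Here the intrinsic ellipticity $\epsilon_i$ has a fixed rotation invariant law with $|\epsilon_i|\le\epsilon_0<1$, the variable $\xi_i$ is standard complex Gaussian, $\sigma>0$, and $X_i,\epsilon_i,\xi_i$ are independent. By the mean value property, (\ref{eq:phys}) satisfies (\ref{eq:mom}), with $1+\sigma^2$ in place of $G^2$. The choice $\epsilon_i=0$ gives the model of \cite{DGM} with Gaussian errors.

\subsection{The estimation procedure}

Given $N\ge k$ independent copies of a real variable $Z$, split them into $k$ blocks of size $\lfloor N/k\rfloor$ and let $\operatorname{med}_k$ be a median of the block means. By Chebyshev's inequality and a union bound, for $t\ge1$,
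\begin{equation}\label{eq:mm}
\mathbb P\Big(|\operatorname{med}_k-\mathbb EZ|>t\sqrt{2k\operatorname{Var}(Z)/N}\Big)\le(2/t)^k .
\end{equation}
For complex variables we treat real and imaginary parts separately. We divide the sample into two halves and proceed in two stages.

\emph{The pilot.} Divide $\Omega$ into squares $Q$ of side $h=1/\lceil(n/\log n)^{1/(2r+2)}\rceil$, and put $k_0=\lceil(p+4)\log_2n\rceil$. Let $M_Q$ be $\operatorname{med}_{k_0}$ of the variables $h^{-2}Y_i\mathbb I_Q(X_i)$ from the first half. Choose $\wh u\in\cL(r,G)$ which minimizes
\[
\max_Q\Big|M_Q-h^{-2}\int_QF_{\wh u}\Big|
\]
up to $h^r$. The choice can be made in a fixed countable subclass, so it is measurable. Quantities attached to $\wh u$ carry a hat, except for its density, written $\kappa_{\wh u}$.

\emph{The correction.} Let $\mathcal V$ be the space of real functions $v$ with $A_v\in C^r(\Omega)$ and $\int_\Omega m_v=0$. For $x$ in the grid $\Omega\cap n^{-1}\mathbb Z^2$ and $\Phi\in L^2(\Omega;\mathbb C)$, define
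\begin{equation}\label{eq:crit}
\mathcal C_x(\Phi)=\sup_{v\in\mathcal V,\ \|A_v\|_{C^r}\le1}\Big|m_v(x)-\operatorname{Re}\int_\Omega\overline\Phi\,P_{\wh u}v\Big|+\sqrt{k/n}\,\|\Phi\|_2 .
\end{equation}
Let $\Phi_x$ minimize this convex functional up to $1/n$, and put $\wh\rho(x)=\mathcal C_x(\Phi_x)$. Define $B_yz=\wh m(y)^2z$ if $\wh J(y)\ge0$, and $B_yz=-\wh\gamma(y)^2\overline z$ otherwise. Using the second half of the sample, set
\begin{equation}\label{eq:est}
\wh\kappa(x)=\kappa_{\wh u}(x)-\operatorname{med}_k\Big\{\operatorname{Re}\big[\overline{\Phi_x(X_i)}\,B_{X_i}\big(Y_i-\wh F(X_i)\big)\big]\Big\},
\end{equation}
truncated to $[1-G,1+G]$. At the other points of $\Omega$ we use the value at a nearest grid point.

\emph{Unknown smoothness.} Suppose we only know that $2<r_0\le r\le r_1$. For each $r'\in[r_0,r_1]$ of the form $r_0+i/\log n$, compute (\ref{eq:est}) with $p=1$ and $k=k_0$, and form the interval $\wh\kappa(x)\pm C_*\wh\rho(x)$, where $C_*=C_*(r_0,r_1,G)$ is large. Intersect these intervals in increasing order of $r'$, for as long as the intersection is not empty. Let $\kappa^*(x)$ be the midpoint of the last intersection, extended from the grid as before.

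\begin{theorem}\label{th:up}
Assume (\ref{eq:mom}), let $r>2$, $1\le p<\infty$ and $k=\lfloor p\rfloor+1$. For large $n$ and all $x\in\Omega$,
\[
\big(\mathbb E|\wh\kappa(x)-\kappa(x)|^p\big)^{1/p}\lesssim
\begin{cases}\rho_n(x)&\text{if }u\in\cL^\circ(r,G),\\ n^{-r/(2r+3)}&\text{if }u\in\cL(r,G).\end{cases}
\]
For every $r\in[r_0,r_1]$, with probability at least $1-1/n$, the error $|\kappa^*(x)-\kappa(x)|$ satisfies the same bounds with $n/\log n$ in place of $n$, simultaneously for all $x\in\Omega$.
\end{theorem}

These bounds cannot be improved at any lens, even if that lens is known in advance up to a vanishing error. To make this precise, put
\[
\mathcal U_n(u)=\{u'\in\cL(r,2G):\|A'-A\|_\infty\le n^{-r/(2r+3)}\},
\]
and define the local minimax risks, with infima over all estimators,
\begin{align*}
R_{n,p}(u,x)&=\inf_{T}\sup_{u'\in\mathcal U_n(u)}\big(\mathbb E_{u'}|T-\kappa_{u'}(x)|^p\big)^{1/p},\\
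R_{n,p}(u)&=\inf_{T}\sup_{u'\in\mathcal U_n(u)}\big(\mathbb E_{u'}\|T-\kappa_{u'}\|_p^p\big)^{1/p}.
\end{align*}

\begin{theorem}\label{th:law}
Assume (\ref{eq:phys}), and let $r>2$, $1\le p<\infty$.

(i) For large $n$, uniformly in $u\in\cL^\circ(r,G)$ and $x\in\Omega$,
\[
R_{n,p}(u,x)\asymp\rho_n(x),\qquad R_{n,p}(u)\asymp\|\rho_n\|_p .
\]

(ii) Let $u\in\cL(r,G)$ have an Einstein ring, and let $x$ be any point enclosed by it with $\kappa(x)\ne1$. Then as $n\to\infty$, with constants which may depend on $u$ and $x$,
\[
R_{n,p}(u,x)\asymp R_{n,p}(u)\asymp n^{-r/(2r+3)} .
\]
\end{theorem}

\begin{theorem}\label{th:zones}
Assume (\ref{eq:phys}), and fix $u\in\cL^\circ(r,G)$. If $|J(c_x(t))|\asymp|t|^{q-1}$ as $t\to0$ for some $q\ge1$, then
\[
R_{n,p}(u,x)\asymp n^{-r/(2r+3-1/q)} .
\]
Here $q=1,2,3$ at regular points, folds and cusps, respectively. If all the points of $\Gamma$ are folds or cusps, and there is at least one cusp, then $R_{n,p}(u)\asymp n^{-\alpha(r,p)}$, where
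\[
\alpha(r,p)=\begin{cases}
\dfrac{r}{2r+2}&\text{for }p<2+\dfrac2r\quad\text{(regular zone)},\\[3mm]
\dfrac{r+1/(2p)}{2r+5/2}&\text{for }2+\dfrac2r<p<6+\dfrac7r\quad\text{(fold zone)},\\[3mm]
\dfrac{r+1/p}{2r+8/3}&\text{for }p>6+\dfrac7r\quad\text{(cusp zone)}.
\end{cases}
\]
At the two boundary values of $p$ the adjacent exponents agree, and $R_{n,p}(u)\asymp n^{-\alpha(r,p)}(\log n)^{1/p}$. The constants may depend on $u$ and $x$.
\end{theorem}

\begin{remark}
The sparse zone of \cite{DGM} is caused by inhomogeneous smoothness, and it is absent for H\"older classes. The fold and cusp zones come instead from the geometry of the lens. Since $p=2$ lies in the regular zone, the rate of the integrated squared error does not reveal them.
\end{remark}

\begin{remark}
A circular lens with $\kappa>1$ at its centre has an Einstein ring. Hence, for large $G$, the minimax rate over the whole of $\cL(r,G)$ is $n^{-r/(2r+3)}$ in every $L^p$, $p<\infty$. The proof shows the mechanism: a mass-sheet transformation applied only inside the ring leaves $F$ unchanged, and it is excluded by smoothness alone.
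\end{remark}

\begin{remark}
Our results concern sources at a single redshift, a uniform design and a known bound $G$. The lower bounds use $\sigma>0$, and we make no claim about exactly measured shapes. We also make no claim about the cost of computing the pilot.
\end{remark}

\section{Proofs}

\subsection{An auxiliary inequality}

\begin{proposition}\label{prop:lin}
Let $v\in\mathcal V$, $x\in\Omega$ and $0<a\le1$. Then
\begin{align}
|A_v(x)|&\lesssim a^r\|A_v\|_{C^r}+a^{-3/2}\|P_uv\|_2&&\text{if }u\in\cL(r,G),\label{eq:lin1}\\
|A_v(x)|&\lesssim a^r\|A_v\|_{C^r}+\ell(x,a)^{1/2}a^{-3/2}\|P_uv\|_2&&\text{if }u\in\cL^\circ(r,G).\label{eq:lin2}
\end{align}
\end{proposition}

\noindent\textbf{Proof} We may assume that $a\le\ell_0/4$. At each point decompose $A_v$ orthogonally as
\[
A_v=wA+E,\qquad w=(A_v:A)/|A|^2 ,
\]
where the colon is the Frobenius product, and put $\cE=\|E\|_2$. The $C^r$ norms of $w$ and $E$ are $\lesssim\|A_v\|_{C^r}$.

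Fix a smooth $K$, supported in $[1,2]$, with integral one and vanishing moments of orders $1,\dots,\lceil r\rceil$. Put $K_b=b^{-1}K(\cdot/b)$. Averaging against products of such kernels, reflected if necessary, and using Taylor's formula, we get on every rectangle $Q$ with sides $\asymp1$
\begin{equation}\label{eq:interp}
\sup_Q|g|\lesssim a^r\|g\|_{C^r(Q)}+a^{-1}\|g\|_{L^2(Q)} .
\end{equation}
This bounds $E(x)$ in terms of $\cE$, since $a\lesssim\ell(x,a)$. It remains to prove that $\cE\lesssim\|P_uv\|_2$, and to bound $w(x)$.

\medskip\noindent\emph{Step 1: $\cE\lesssim\|P_uv\|_2$.} The matrix $A_v-(m_v/m)A$ has trace zero and shear $P_uv/m$, so $|E|\lesssim|P_uv|/|m|$. For a small $c_1$ we have $|m|\gtrsim1$ on $\{J\ge-3c_1\}$, which settles this region. The difficulty is the set $\{\kappa=1\}$, where the images are round.

Let $U=\{J<-c_1\}\subset(0,1)^2$, $f=u_1+iu_2$ and $V=v_1+iv_2$, so that $df=m\,dz-\gamma\,d\overline z$. On $U$ we can write $dV=q_1\,df+q_2\,d\overline f$, that is,
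\[
m_v=q_1m-q_2\overline\gamma,\qquad\gamma_v=q_1\gamma-q_2m .
\]
Put $\omega=\operatorname{Im}q_1$. As $m_v$ is real, these equations give
\[
q_2=-P_uv/J,\qquad|m\omega|\lesssim|q_2|,\qquad|E|\lesssim|\omega|+|q_2| .
\]
In the local coordinate $\zeta=f$ we have $\partial_{\overline\zeta}q_1=\partial_\zeta q_2$, whence $\Delta_\zeta\omega=4\operatorname{Im}\partial_\zeta^2q_2$. The operators $\partial_\zeta$ and $\Delta_\zeta$ are globally defined on $U$. The latter is the Laplace--Beltrami operator of the metric $A^2$, which is uniformly elliptic and Lipschitz on $U$, and has volume $|J|dx$. Integration by parts gives, for real $\phi\in H^2$ with compact support in $U$,
\begin{equation}\label{eq:weak}
\Big|\int_U\omega\,\Delta_\zeta\phi\,|J|\,dx\Big|\lesssim\|P_uv\|_2\|\phi\|_{H^2}.
\end{equation}
Let $\chi$ be a smooth function of $J$, equal to $1$ for $J\le-3c_1$ and to $0$ for $J\ge-2c_1$. Let $\varphi\in H^1_0(U)$ solve $\Delta_\zeta\varphi=\chi\omega$. By the energy estimate and interior regularity \cite[Theorem 8.8]{GT}, $\|\varphi\|_{H^1}+\|\chi\varphi\|_{H^2}\lesssim\|\chi\omega\|_2$. The difference $\Delta_\zeta(\chi\varphi)-\chi^2\omega$ has $L^2$ norm $\lesssim\|\chi\omega\|_2$. It is supported in $\{-3c_1\le J\le-2c_1\}$, where $|\omega|\lesssim|P_uv|$. Taking $\phi=\chi\varphi$ in (\ref{eq:weak}), we obtain $\|\chi\omega\|_2^2\lesssim\|P_uv\|_2\|\chi\omega\|_2$, which completes this step.

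\medskip\noindent\emph{Step 2: away from the critical curves.} The cofactor matrix of a Hessian has zero divergence; this is Kaiser's identity. Applying it to $v$ and to $u$, we find for $W\in H_0^1(\Omega;\mathbb R^2)$
\begin{equation}\label{eq:kaiser}
\Big|\int_\Omega w\dv(\cof(A)W)\Big|=\Big|\int_\Omega\cof(E):\nabla W\Big|\le\cE\|\nabla W\|_2 .
\end{equation}
Let $c\le c_0$ be a small constant, to be further restricted in Steps 4 and 5, and put $\Omega_c=\Omega\cap\{|J|\ge c\}$. For $y\in\Omega_c$ let $Q_y=\Omega\cap(y+[-c',c']^2)$, with $c'$ so small that $|J|\ge c/2$ on $Q_y$. Let $\overline w(y)$ be the mean of $w$ on $Q_y$. By Bogovski\u{\i}'s theorem \cite{Bo}, every $g\in L^2(Q_y)$ of mean zero is the divergence of a field $Z\in H^1_0(Q_y)$ with $\|Z\|_{H^1}\lesssim\|g\|_{L^2}$. Taking $g=w-\overline w(y)$ and $W=\cof(A)^{-1}Z$ in (\ref{eq:kaiser}), we get
\begin{equation}\label{eq:loc}
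\|w-\overline w(y)\|_{L^2(Q_y)}\lesssim\cE .
\end{equation}
Hence $|\overline w(y)-\overline w(y')|\lesssim\cE$ when $|y-y'|\le c'/2$. Since $\Omega$ is covered by boundedly many sets of diameter $c'/2$, the values of $\overline w$ lie in boundedly many intervals of length $O(\cE)$. For the same reason, $\overline w$ oscillates by $O(\cE)$ on each component of $\Omega_c$.

One of these components contains $\partial\Omega$. Let $w_0$ be a value of $\overline w$ on $\partial\Omega$, and $v'=v-w_0u$. By (\ref{eq:loc}), the $L^2$ norm of $A_{v'}$ on the collar of width $c'$ along $\partial\Omega$ is $O(\cE)$. By (L4) and $\int_\Omega m_v=0$, for every constant vector $z$,
\[
-2w_0=\int_\Omega\Delta v'=\int_{\partial\Omega}(\nabla v'-z)\cdot\nu ,
\]
where $\nu$ is the outer normal. The trace and Poincar\'e inequalities on the collar now give $|w_0|\lesssim\cE$.

\medskip\noindent\emph{Step 3: two estimates in a flow box.} Let $\alpha,\beta$ be $C^1$ functions with compact support in a flow box. In (\ref{eq:kaiser}) take
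\[
W\circ\Xi=\frac{\alpha\,\tau/\lambda_1+\beta\,A\,\partial_s\Xi}{|\det D\Xi|}.
\]
Since $\cof(A)\tau=\lambda_1\tau$ and $\cof(A)A=JI$, we have $(\cof(A)W)\circ\Xi=(\alpha\,\partial_t\Xi+j\beta\,\partial_s\Xi)/|\det D\Xi|$. The formula for the divergence in coordinates gives
\begin{equation}\label{eq:ab}
\Big|\iint(w\circ\Xi)\big(\partial_t\alpha+\partial_s(j\beta)\big)\,ds\,dt\Big|\lesssim\cE\big(\|\nabla\alpha\|_{L^2}+\|\nabla\beta\|_{L^2}\big).
\end{equation}
Write $[g,\theta]=\iint(w\circ\Xi)\,g(s)\theta(t)\,ds\,dt$, and abbreviate $D_{\Xi(s,0)}$ to $D^s$. Let $0<b\lesssim L\le\ell_0$. Let $g$ be smooth and supported in an interval $I\subset[0,\ell_0]$ of length $\lesssim b$, with $|g|\lesssim b^{-1}$ and $|g'|\lesssim b^{-2}$. Let $\theta$ be smooth and supported in $[-2L,2L]$, with $\int|\theta|\lesssim1$ and $|\theta|\lesssim b^{-1}$. We claim that
\begin{equation}\label{eq:move}
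|[g,\theta]|\lesssim\cE\,(L/b^3)^{1/2}
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $\int\theta=0$;
\item[(b)] $\int g=0$, $\int\theta=1$, and $D^s(L)\gtrsim b$ for all $s\in I$.
\end{itemize}
Note first that $\|g\theta\|_{L^2}^2\lesssim b^{-2}\lesssim L/b^3$. In case (a), it is then enough to use (\ref{eq:ab}) with $\alpha=g(s)\int_{-\infty}^t\theta$ and $\beta=0$.

In case (b), let $H$ be the compactly supported primitive of $g$. Splitting $H$ by a partition of unity into boundedly many pieces, we may assume that $|I|\le\eta b$, with $\eta$ a small constant. Fix $s_1\in I$, and put $j_1=j(s_1,\cdot)$. Let $\chi(t)$ be a smooth cutoff equal to $1$ on $[-L,L]$ and supported in $[-2L,2L]$, with $0\le\chi\le1$ and $|\chi'|\lesssim1/L$. Define
\[
\Lambda=\|\chi j_1\|_{L^2},\qquad \phi=\sqrt L\,\chi^2j_1/\Lambda,\qquad N(s)=\int\phi(t)j(s,t)\,dt .
\]
By assumption $N_1:=N(s_1)=\sqrt L\Lambda\gtrsim b$. Moreover
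\[
\|\phi\|_{L^2}\le\sqrt L,\qquad\|\phi\|_{L^1}\lesssim L,\qquad\|\phi'\|_{L^2}\lesssim L^{-1/2}+L/\Lambda\lesssim\sqrt L/b .
\]
For $s\in I$ we have $\int|\phi||j(s,\cdot)-j_1|\lesssim\eta b$. As $\phi j_1\ge0$ and $\eta$ is small, it follows that
\[
N(s)\ge N_1/2,\qquad\int|\phi\,j(s,\cdot)|\le2N_1 .
\]
Also $|N'|+|N''|\lesssim1$. So $S=H/N$ satisfies $|S^{(i)}|\lesssim b^{-i}/N_1$ for $i=0,1,2$. Now take
\[
\beta=S(s)\phi(t),\qquad\alpha=\int_{-\infty}^t\big(g\theta-\partial_s(j\beta)\big)\,dt' .
\]
The integral over the whole line is $g-(SN)'=0$. Thus $\alpha$ and $\beta$ are supported in $I\times[-2L,2L]$, and $\partial_t\alpha+\partial_s(j\beta)=g\theta$. The bounds above yield
\begin{gather*}
|\partial_s\beta|\lesssim b^{-2}|\phi|,\qquad|\partial_t\beta|\lesssim b^{-1}|\phi'|,\qquad|\partial_t\alpha|\lesssim|g\theta|+b^{-2}|\phi|,\\
|\partial_s\alpha|\lesssim|g'|+|S''|N_1+(|S'|+|S|)L\lesssim b^{-2}.
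\end{gather*}
Each of these four derivatives has squared $L^2$ norm $\lesssim L/b^3$, and (\ref{eq:move}) follows from (\ref{eq:ab}).

\medskip\noindent\emph{Step 4: leaving the critical layer.} We show that for every $x\in\Omega$ there is $y\in\Omega_c$ with
\begin{equation}\label{eq:exit}
|w(x)-\overline w(y)|\lesssim a^r\|w\|_{C^r}+\cE\,\ell(x,a)^{1/2}a^{-3/2}.
\end{equation}
If $|J(x)|\ge c_0$, take $y=x$ and use (\ref{eq:interp}) and (\ref{eq:loc}). Otherwise use the flow box centred at $x$, and put $L(s)=\min\{\ell(x,s),\ell_0\}$. After possibly reversing the direction of $s$, we have
\begin{equation}\label{eq:side}
D^s(L(s))\gtrsim s\qquad\text{for }0<s\le\ell_0 .
\end{equation}
Indeed, if $\ell(x,s)\le\ell_0$, then $D^0(L(s))=s$, and $D^s(L(s))\ge s/2$ by the first part of (\ref{eq:box}). Otherwise $L(s)=\ell_0$, and we use the second part. If $|j|\gtrsim1$ or $|\partial_tj|\gtrsim1$, then $D^s(\ell_0)\gtrsim1$. If $|\partial_sj|\gtrsim1$, the function $\overline\jmath(s)=\int_{-\ell_0}^{\ell_0}j(s,t)\,dt$ is monotone with $|\overline\jmath'|\gtrsim1$. We orient $s$ so that $\overline\jmath(0)\overline\jmath'(0)\ge0$, and obtain $D^s(\ell_0)\gtrsim|\overline\jmath(s)|\gtrsim s$. This proves (\ref{eq:side}).

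Let $b_i=2^ia$ for $0\le i\le i_*$, where $\ell_0/8<b_{i_*}\le\ell_0/4$. Put $L_i=L(4b_i)$ and $T_i=[K_{b_i},K_{L_i}]$. By (\ref{eq:doub}), $b_i\lesssim L_i\lesssim4^i\ell(x,a)$. Taylor's formula gives $|w(x)-[K_a,K_a]|\lesssim a^r\|w\|_{C^r}$, and case (a) gives $|[K_a,K_a]-T_0|\lesssim\cE\ell(x,a)^{1/2}a^{-3/2}$. Next,
\[
T_{i+1}-T_i=[K_{b_{i+1}}-K_{b_i},K_{L_i}]+[K_{b_{i+1}},K_{L_{i+1}}-K_{L_i}].
\]
Case (b) applies to the first term, with $I=[b_i,4b_i]$, by (\ref{eq:side}) and the monotonicity of $D^s$. Case (a) applies to the second. Therefore
\[
|T_{i+1}-T_i|\lesssim\cE\,(L_{i+1}/b_i^3)^{1/2}\lesssim2^{-i/2}\,\cE\,\ell(x,a)^{1/2}a^{-3/2},
\]
which is summable in $i$.

Finally let $b=b_{i_*}\asymp1$. By (\ref{eq:side}) there is $t_1\in[-\ell_0,\ell_0]$ with $|j(2b,t_1)|\gtrsim1$. The constant does not depend on $c$, so $y=\Xi(2b,t_1)\in\Omega_c$ if $c$ is small. Take smooth probability densities $g_*,\theta_*$ of small fixed width, centred at $2b$ and $t_1$, so that $\Xi$ maps the support of $g_*\theta_*$ into $Q_y$. Cases (a) and (b), with $L=\ell_0$, give $|T_{i_*}-[g_*,\theta_*]|\lesssim\cE$. By (\ref{eq:loc}), $|[g_*,\theta_*]-\overline w(y)|\lesssim\cE$. This proves (\ref{eq:exit}).

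\medskip\noindent\emph{Step 5: crossing the critical curves.} Put $d=a^r\|w\|_{C^r}+a^{-3/2}\cE$. By (\ref{eq:exit}) and Step 2, the range of $w$ is covered by boundedly many intervals of length $O(d)$. This range is itself an interval, and it contains $w_0=O(\cE)$. Hence $\|w\|_\infty\lesssim d$, which proves (\ref{eq:lin1}).

Now assume (L5), and take $c\le\ell_0/(2G)$. On each component of $\Gamma$ choose a point with $|\partial_\tau J|\ge1/G$, and use the flow box centred there. On this box $|\partial_tj|\ge1/(2G)$. So the points $y_\pm=\Xi(0,\pm\ell_0)$ belong to the two components of $\Omega_c$ which border the corresponding annulus of $\{|J|\le c\}$. Apply case (a) with a probability density $g$ of small fixed width near $0$, and with $\theta$ the difference of two such densities centred at $\pm\ell_0$. Together with (\ref{eq:loc}), this gives $|\overline w(y_+)-\overline w(y_-)|\lesssim\cE$. Since $\Omega$ is connected, the annuli link all the components of $\Omega_c$, and the covering argument of Step 2 shows that $\overline w$ oscillates by $O(\cE)$ on the whole of $\Omega_c$. Thus $|\overline w|\lesssim\cE$, and (\ref{eq:exit}) gives (\ref{eq:lin2}). \hfill$\square$

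\subsection{Parity and linearization}

The next result shows that local averages of $F$ determine the parity of the images, and reduce the problem to a linear one. Letting $h\to0$, it also shows that $F$ determines $\kappa$ within $\cL(r,G)$.

\begin{proposition}\label{prop:pilot}
Let $u,\wh u\in\cL(r,G)$, let $1/h$ be a large integer, and put $\delta=h^r$. Suppose that $|h^{-2}\int_Q(F-\wh F)|\lesssim\delta$ for all the squares $Q$ of the grid of side $h$. Then
\[
\|A-\wh A\|_\infty\lesssim\delta^{r/(r+3/2)},\qquad\|P_{\wh u}(u-\wh u)-B(F-\wh F)\|_2\lesssim\delta^{3/2}.
\]
\end{proposition}

\noindent\textbf{Proof} We first show that $\|F-\wh F\|_\infty\lesssim\delta$. Call a square made of $\lceil r\rceil^2$ grid squares a block. Given $x\in\Omega$, take a square $Q^*\subset\Omega$ which contains $x$ and is made of $M^2$ blocks. For small $h$, by (L2), each of $\Gamma\cap Q^*$ and $\wh\Gamma\cap Q^*$ lies on a graph of bounded slope, and meets $O(M)$ blocks. So for a large constant $M$ some block avoids both. On that block each of $F,\wh F$ is given by a single formula in (\ref{eq:F}), with denominator $\gtrsim1$. These formulae define functions $F_1,\wh F_1$ which are bounded in $C^r(Q^*)$. On $Q^*$, the difference $F_1-\wh F_1$ is within $O(\delta)$ of a polynomial of degree less than $\lceil r\rceil$. Such a polynomial is determined by its means on the squares of one block, and these means are $O(\delta)$. By scaling and equivalence of norms, $|F_1-\wh F_1|\lesssim\delta$ on $Q^*$. Since $F=\Pi(F_1)$ and $\wh F=\Pi(\wh F_1)$, the claim follows.

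We turn to parity. Put $g=J/(m^2+|\gamma|^2)$ and $g_\pm=g\pm\wh g$. These functions are bounded in $C^2$, and $|g|+|\nabla g|\gtrsim1$. As $|g|=(1-|F|^2)/(1+|F|^2)$, we have
\begin{equation}\label{eq:min}
\min\{|g_+|,|g_-|\}=\big||g|-|\wh g|\big|\le C\delta\quad\text{on }\Omega.
\end{equation}
For small $c$, the closed sets $\Omega^\pm=\{x\in\Omega:|g_\pm|+|\nabla g_\pm|\ge c\}$ cover $\Omega$, and $\partial\Omega\subset\Omega^+$ by (L3). Let $x\in\Omega^+$. On a neighbourhood of $x$ of fixed size, either $g_+$ or one of its partial derivatives has modulus $\gtrsim1$. So each point of $\Omega$ in a smaller fixed neighbourhood is within $O(\delta)$ of a point of $\Omega$ where $|g_+|>C\delta$. By (\ref{eq:min}), $|g_-|\lesssim\delta$ on that neighbourhood. Interpolation gives $|\nabla g_-(x)|\lesssim\delta^{1/2}$, so $x\notin\Omega^-$. By connectedness $\Omega=\Omega^+$, and therefore $|g-\wh g|\lesssim\delta$ on $\Omega$. On the set $\Sigma=\{x\in\Omega:J\wh J\le0\}$ we thus have $|J|+|\wh J|\lesssim\delta$, and by (L2) the area of $\Sigma$ is $O(\delta)$.

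Put $v=u-\wh u\in\mathcal V$. Direct computation gives
\[
P_{\wh u}v=m\wh m\,(F-\wh F)\quad\text{if }J,\wh J>0,\qquad
P_{\wh u}v=-\gamma\wh\gamma\,\overline{(F-\wh F)}\quad\text{if }J,\wh J<0 .
\]
On $\Sigma$ we have $|m|,|\wh m|\gtrsim1$, $F=\gamma/m+O(\delta)$ and $\wh F=\wh\gamma/\wh m+O(\delta)$. Hence $|P_{\wh u}v|\lesssim\delta$ on all of $\Omega$. The first assertion now follows from (\ref{eq:lin1}) for the lens $\wh u$, with $a=\delta^{1/(r+3/2)}$. The function in the second assertion is $O(\delta|A-\wh A|)$ outside $\Sigma$ and $O(\delta)$ on $\Sigma$. As $r/(r+3/2)>1/2$, its $L^2$ norm is $O(\delta^{3/2})$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:up}}

The variables $h^{-2}Y_i\mathbb I_Q(X_i)$ have mean $h^{-2}\int_QF$ and variance $O(h^{-2})$. By (\ref{eq:mm}) with $t=4$, outside an event of probability at most $n^{-p-2}$, all the $M_Q$ are within $O(h^{-1}\sqrt{\log n/n})=O(h^r)$ of these means. We condition on a first half of the sample for which this holds. Since $u$ competes in the definition of $\wh u$, Proposition \ref{prop:pilot} applies. For $r>2$ we have $r^2>r+3/2$ and $3r/(4r+4)>1/2$. So, with $v=u-\wh u$,
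\begin{equation}\label{eq:small}
\|A-\wh A\|_\infty=o(n^{-1/(2r+2)}),\qquad\|P_{\wh u}v-B(F-\wh F)\|_2=o(n^{-1/2}).
\end{equation}

Let $x'$ be the grid point used for $x$, and $\Phi=\Phi_{x'}$. The variables in (\ref{eq:est}) have mean $\operatorname{Re}\int\overline\Phi B(F-\wh F)$ and variance $\lesssim\|\Phi\|_2^2$. By (\ref{eq:crit}) and (\ref{eq:small}), this mean is within $O(\wh\rho(x'))$ of $m_v(x')=\kappa_{\wh u}(x')-\kappa(x')$. Hence (\ref{eq:mm}) gives, conditionally,
\begin{equation}\label{eq:tail}
\mathbb P\big(|\wh\kappa(x')-\kappa(x')|>Ct\,\wh\rho(x')\big)\le(2/t)^k,\qquad t\ge1 .
\end{equation}

It remains to bound $\wh\rho(x')$. Suppose that $|m_{v'}(x')|\le C_1\|A_{v'}\|_{C^r}+C_2\|P_{\wh u}v'\|_2$ for all $v'\in\mathcal V$. By the Hahn--Banach theorem, the functional $(A_{v'},P_{\wh u}v')\mapsto m_{v'}(x')$ extends to $C^r\times L^2$ with the same bound. Its restriction to the second factor is represented by a function of norm at most $C_2$, for which the supremum in (\ref{eq:crit}) is at most $C_1$. Thus
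\[
\wh\rho(x')\le C_1+C_2\sqrt{k/n}+1/n .
\]
For fixed $k$, (\ref{eq:lin1}) with $a=n^{-1/(2r+3)}$ gives $\wh\rho(x')\lesssim n^{-r/(2r+3)}$. If $u\in\cL^\circ(r,G)$, then $\wh u\in\cL^\circ(r,2G)$ by (\ref{eq:open}). Take $a=a_n(x)\gtrsim n^{-1/(2r+2)}$. By (\ref{eq:small}) and Lemma \ref{lem:ell}(ii), $\ell_{\wh u}(x',a)\asymp\ell(x,a)$, so (\ref{eq:lin2}) gives $\wh\rho(x')\lesssim\rho_n(x)$. Since $k>p$, integrating (\ref{eq:tail}) gives the moment bounds. The exceptional event and the difference $\kappa(x)-\kappa(x')$ contribute $O(n^{-p})$ to the $p$-th moment, which is negligible.

For $\kappa^*$, note that $u\in\cL(r',G)$ for every $r'\le r$. Apply (\ref{eq:tail}) with $t=4$ and $k=k_0$, and take a union bound. With probability at least $1-1/n$, all the intervals with $r'\le r$, at all grid points $x'$, contain $\kappa(x')$. Then $\kappa^*(x')$ lies in the interval for the largest such $r'$, and $r-r'\le1/\log n$. We bound the length of that interval as above, with $a=(\log n/n)^{1/(2r+3)}$ or $a=a_{n/\log n}(x)$. Since $a^{r'}\lesssim a^r$, the result follows. \hfill$\square$

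\subsection{Proof of Theorem \ref{th:law}}

The radius of $\mathcal U_n(u)$ is $o(n^{-1/(2r+2)})$. By Lemma \ref{lem:ell}(ii), the functions $\rho_n$ of all the lenses in $\mathcal U_n(u)$ are comparable. The upper bounds thus follow from (\ref{eq:open}) and Theorem \ref{th:up}, applied with a larger $G$.

For the lower bounds, let $\eta$ be a small constant. Suppose that $v_1,\dots,v_M$ have disjoint compact supports in $(0,1)^2$, and that
\begin{equation}\label{eq:pert}
\|A_{v_i}\|_{C^r}\lesssim\eta,\qquad\|A_{v_i}\|_\infty\lesssim\eta\,n^{-r/(2r+3)},\qquad n\|P_uv_i\|_2^2\lesssim\eta^2 .
\end{equation}
Then the lenses $u+\sum_i\omega_iv_i$, $\omega\in\{0,1\}^M$, belong to $\mathcal U_n(u)$. The fraction in (\ref{eq:phys}) is Lipschitz in $F$. By convexity and (\ref{eq:chord}), the Kullback--Leibler divergence between the laws of the sample under two such lenses, differing only in $\omega_i$, is $\lesssim n\|P_uv_i\|_2^2$. For small $\eta$, Pinsker's inequality bounds their total variation distance by $1/2$. So, at any $x$ in the support of $v_i$, the two $p$-th moments of the error of any estimator add up to at least $2^{-p-1}|m_{v_i}(x)|^p$. Averaging over $\omega$ and integrating in $x$, as in Assouad's lemma \cite{Ts}, we get
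\begin{equation}\label{eq:ass}
R_{n,p}(u,x)\gtrsim\max_i|m_{v_i}(x)|,\qquad R_{n,p}(u)^p\gtrsim\sum_i\|m_{v_i}\|_p^p .
\end{equation}
We now construct the perturbations. Below, $\varphi_b$ is a smooth radial probability density, rescaled to have support of radius $b$.

\begin{itemize}\item Away from the critical curves\end{itemize}

If $|J(x)|\ge c_0$, then $\rho_n(x)\asymp a^r$ with $a=n^{-1/(2r+2)}$. Let $v=\eta a^{r+2}\phi((\cdot-x)/a)$, where $\phi$ is smooth with compact support and $\Delta\phi(0)\ne0$. Then (\ref{eq:pert}) holds and $|m_v(x)|\gtrsim\eta a^r$, which gives the pointwise bound. If the support of $v$ meets $\partial\Omega$, we restore (L4) by dividing $u+v$ by $1+\int_\Omega m_v=1+O(\eta a^{r+2})$. This does not change the law of the data, and its effect on $\kappa(x)$ is negligible. A family of about $a^{-2}$ such perturbations with disjoint supports gives
\begin{equation}\label{eq:base}
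R_{n,p}(u)\gtrsim n^{-r/(2r+2)} .
\end{equation}

\begin{itemize}\item The critical layer\end{itemize}

The set $\{|J|\le c_0\}$ is covered by boundedly many sets $O=\Xi([-\ell_0,\ell_0]^2)$, where $\Xi$ is a flow box. Fix one of them. For $y=\Xi(s_y,t_y)\in O$, put $a=a_n(y)$ and $L=L_y=\min\{\ell(y,a),\ell_0\}$, so that $a\lesssim L\asymp na^{2r+3}$. For a small constant $c$ define
\[
\mathcal R_y=\Xi\big(\{|s-s_y|\le ca,\ |t-t_y|\le cL\}\big).
\]
Parts (ii) and (iii) of Lemma \ref{lem:ell} give $\ell(y',a)\asymp\ell(y,a)$ for $y'\in\mathcal R_y$. Consequently
\begin{equation}\label{eq:slow}
a_n(y')\asymp a_n(y),\qquad L_{y'}\asymp L_y\qquad\text{for }y'\in\mathcal R_y .
\end{equation}
Let $\phi$ be smooth, equal to $1$ on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. Regarding $s,t$ as functions on the box, set
\[
v^0=(s-s_y)^2\,\phi\Big(\frac{s-s_y}{ca}\Big)\phi\Big(\frac{t-t_y}{cL}\Big),\qquad v_y=\eta\,a^r\,v^0*\varphi_{c'a},
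\]
with $c'$ small compared with $c$. Then $v_y$ is supported in $\mathcal R_y$. Since $|v^0|\lesssim a^2$, the derivatives of $v_y$ of order $i$ are $O(\eta a^{r+2-i})$. This gives the first two conditions in (\ref{eq:pert}).

For the third, the chain rule gives
\[
A_{v^0}=(\partial_s^2v^0)\,\nabla s\otimes\nabla s+O(a/L),\qquad|\partial_s^2v^0|\lesssim1 .
\]
As $\nabla s$ is orthogonal to $\tau$, the matrix $\nabla s\otimes\nabla s$ is a bounded multiple of $A-\lambda_2\,\tau\otimes\tau$, and $|\lambda_2|\lesssim|J|$. Thus $A_{v^0}$ is a bounded multiple of $A$, plus $O(|J|+a/L)$. The same is true after convolution, because $A$ and $J$ are Lipschitz. It follows that $|P_uv_y|\lesssim\eta a^r(|J|+a/L)$. Now $|j(s,t)|\le|j(s_y,t)|+O(a)$ on $\mathcal R_y$, and $D_y(L)\le a$, so
\[
\int_{\mathcal R_y}(|J|+a/L)^2\lesssim a\,\frac{D_y(L)^2}{L}+a^3L+\frac{a^3}L\lesssim\frac{a^3}L .
\]
Hence $n\|P_uv_y\|_2^2\lesssim\eta^2na^{2r+3}/L\lesssim\eta^2$, as required.

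Where both cutoffs equal one, $\Delta v^0=2|\nabla s|^2+O(a)\gtrsim1$. So $m_{v_y}\gtrsim\eta\rho_n(y)$ on a neighbourhood of $y$ of area $\gtrsim aL$. By (\ref{eq:ass}), $R_{n,p}(u,y)\gtrsim\rho_n(y)$.

Next choose a maximal family of points $y_i\in O$ whose sets $\mathcal R_{y_i}$ are disjoint. For each $y\in O$, the set $\mathcal R_y$ meets some $\mathcal R_{y_i}$. By (\ref{eq:slow}), $\rho_n(y)\asymp\rho_n(y_i)$, and the coordinates of $y$ lie in a bounded dilate of the rectangle which defines $\mathcal R_{y_i}$. Therefore
\[
\int_O\rho_n^p\lesssim\sum_i\rho_n(y_i)^p\,a_n(y_i)L_{y_i}\lesssim\sum_i\|m_{v_{y_i}}\|_p^p\lesssim R_{n,p}(u)^p .
\]
Together with (\ref{eq:base}), this proves (i).

\begin{itemize}\item Einstein rings\end{itemize}

Let $\mathcal D$ be the domain enclosed by the ring. After subtracting an affine function, $u$ and $\nabla u$ vanish on $\partial\mathcal D$. So $v^0=u\,\mathbb I_{\mathcal D}$ has a Lipschitz gradient, and its Hessian is $A\,\mathbb I_{\mathcal D}$. With $a=n^{-1/(2r+3)}$, put $v=\eta a^r\,v^0*\varphi_a$. Then $A_v=\eta a^r(A\,\mathbb I_{\mathcal D})*\varphi_a$, and the first two conditions in (\ref{eq:pert}) hold. Within distance $a$ of the ring, a set of area $O(a)$, the matrix $(A\,\mathbb I_{\mathcal D})*\varphi_a$ is a multiple of $A$ plus $O(a)$. Elsewhere it is either $0$ or $A+O(a^2)$. Hence
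\[
n\|P_uv\|_2^2\lesssim n\eta^2a^{2r}(a^3+a^4)\lesssim\eta^2 .
\]
On compact subsets of $\mathcal D$ we have $m_v=\eta a^r(1-\kappa+o(1))$. Moreover $\kappa\ne1$ near the ring, since $m^2=|\gamma|^2\neq0$ on it. Part (ii) now follows from (\ref{eq:ass}). \hfill$\square$

\subsection{Proof of Theorem \ref{th:zones}}

If $|J(c_x(t))|\asymp|t|^{q-1}$, then $D_x(L)\asymp L^q$ and $\ell(x,a)\asymp a^{1/q}$. The first assertion follows from (\ref{eq:an}) and Theorem \ref{th:law}.

For the second we must compute $\int\rho_n^p$. Put $z=|J(x)|$ and $y=|\partial_\tau J(x)|$. Near $\Gamma$ we have $z+y+|\partial_\tau^2J|\gtrsim1$. Since $r>2$, the function $J(c_x(t))$ differs from its Taylor polynomial of degree two by $o(t^2)$, uniformly in $x$. By equivalence of norms on polynomials, $D_x(L)\asymp zL+yL^2+L^3$ for small $L$. Hence $\ell(x,a)\asymp\min\{a/z,(a/y)^{1/2},a^{1/3}\}$ for small $a$, and
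\[
a_n(x)\asymp\min\big\{(nz)^{-1/(2r+2)},\ (ny^{1/2})^{-1/(2r+5/2)},\ n^{-1/(2r+8/3)}\big\}.
\]
Let $a_*=n^{-1/(2r+8/3)}$ and $\overline y=\max\{y,a_*^{1/3}\}$. The minimum of the last two terms is $a(y)=(n\overline y^{1/2})^{-1/(2r+5/2)}$. The first term equals $a(y)$ at $z_0=(a(y)\overline y)^{1/2}$, and $\log(1/z_0)\asymp\log n$. For a fixed small $c$, it follows that
\begin{equation}\label{eq:zint}
\int_0^c a_n^{rp}\,dz\asymp
\begin{cases}
n^{-rp/(2r+2)}&\text{if }p<2+2/r,\\
n^{-1}\log n&\text{if }p=2+2/r,\\
a(y)^{rp}z_0=n^{-(rp+1/2)/(2r+5/2)}\,\overline y^{\,\beta}&\text{if }p>2+2/r,
\end{cases}
\end{equation}
where $\beta=\frac12-\frac{rp+1/2}{4r+5}$.

Near a cusp, $(J,\partial_\tau J)$ is a $C^1$ system of coordinates, so we integrate (\ref{eq:zint}) over $0\le y\le c$. In the first two cases this does not change the order. In the third, $\beta>-1$ exactly when $p<6+7/r$, and then the integral has order $n^{-(rp+1/2)/(2r+5/2)}$. For $p=6+7/r$ there is an additional factor $\log n$. For $p>6+7/r$ the range $y\lesssim a_*^{1/3}$ dominates, and the integral has order $a_*^{rp+1}$.

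Near a fold, $J$ is one of two coordinates and $y\asymp1$, so the contribution is (\ref{eq:zint}) with $\overline y\asymp1$. Away from $\Gamma$ it is $O(n^{-rp/(2r+2)})$. Neither exceeds the order of the contribution of a cusp. Covering $\Gamma$ by finitely many neighbourhoods and taking $p$-th roots, we obtain the stated rates. \hfill$\square$

\end{document}
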